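# The communication cost of symmetric Hopfield storage for first-order learning rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

For iid unbiased binary memories at load $\alpha=m/n$, we study first-order learning rules. These are full-batch, sign-symmetric programs of any fixed length, without biases. Each neuron alternates Hebbian sums, local fields and entrywise nonlinearities, and the neurons communicate in rounds. In the limit $n\to\infty$ we determine exactly the largest reciprocity of the weights that such rules can reach without communication, at every load and nonnegative margin below Gardner's capacity. At zero margin it equals one precisely when $\alpha\le1$, and it tends to $2/\pi$ as $\alpha\to2$. For $1<\alpha<\alpha_*=1.6318\ldots$, the number of rounds that is necessary and sufficient to learn symmetric weights with at most a fraction $\varepsilon$ of unstable bits is

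$$\boxed{\log^*(1/\varepsilon)+O_\alpha(1).}$$

Above $\alpha_*$, no number of rounds makes that fraction tend to zero. As a corollary we obtain the reciprocity of the fully connected maximum-margin network at every load below two. The impossibility statements concern this class of rules, not arbitrary algorithms.

**Contents**

1. The problem and the results
2. Assessment of earlier work
3. Probability inputs and the limit model
4. New estimate I: the exact reciprocity without communication
5. New estimate II: each round gains at most one exponential
6. Closing the count of rounds
7. Strict storage and the maximum-margin network
8. Limits and next steps

## 1 The problem and the results

Let $S\in\{-1,1\}^{n\times m}$ have independent uniform entries, with $m=\lfloor\alpha n\rfloor$. For a zero-diagonal matrix $W$, define the stabilities and the reciprocity by

$$\Delta_{i\mu}=\frac{S_{i\mu}(WS)_{i\mu}}{\sqrt n},\qquad \eta(W)=\frac{\sum W_{ij}W_{ji}}{\sum W_{ij}^2}.$$

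The columns of $S$ are stored when every $\Delta_{i\mu}$ is positive. This is a separate condition on each row, and each neuron can meet it alone. Hopfield's energy function also asks for $\eta(W)=1$, which ties the rows together. We ask how much the neurons must tell each other to achieve both.

### 1.1 Learning rules

A *pattern array* is an $n\times m$ matrix, and a *synapse array* is an $n\times n$ matrix with zero diagonal. Row $i$ of every array belongs to neuron $i$. A *rule* is a finite list of steps, independent of $n$, that starts from the pattern array $S$. Four kinds of step need no communication.

| Step | New array |
|---|---|
| Hebbian sum | $US^\top/\sqrt m$, for a pattern array $U$ |
| Local field | $WS/\sqrt n$, for a synapse array $W$ |
| Error signal | $S\odot\varphi(S\odot U_1,\dots,S\odot U_p)$, for pattern arrays $U_j$ |
| Synaptic update | $\psi(W_1,\dots,W_p)$, for synapse arrays $W_j$, where $\psi(-x)=-\psi(x)$ |

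The functions act entrywise, and the diagonal of a synapse array is always erased.

A *round* publishes all the arrays computed so far. A published array $M$ can afterwards be used in two further ways.

* **Weight transport.** If $M$ is a synapse array, $M^\top$ becomes an available array.
* **Broadcast.** Any array can be multiplied on the right by $M/\sqrt n$ or $M^\top/\sqrt n$, when the index types match.

We admit two kinds of rule. In a *polynomial rule* the functions are polynomials and every step is allowed. In a *transport rule* they are Lipschitz and broadcast is not used. The output is a synapse array $W$ normalized so that $|W|\to1$ in probability, where $|\cdot|$ denotes the root mean square of the entries.

The delta rule and logistic regression by gradient descent use no rounds, also with momentum, weight decay or clipping. Fitting the rows and then averaging $W$ with $W^\top$ uses one round. Gradient descent on tied weights uses one round per epoch.

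"With high probability" means with probability tending to one. Two quantities measure what $k$ rounds can do.

* For a margin $\kappa\ge0$, let $\eta_k(\alpha,\kappa)$ be the supremum of the $\eta$ with the following property. For every $\varepsilon>0$, some $k$-round rule has, with high probability, $\eta(W)\ge\eta-\varepsilon$ and $\Delta_{i\mu}>(1-\varepsilon)\kappa$ for all but $\varepsilon nm$ pairs.
* Let $e_k(\alpha)$ be the infimum of the $\varepsilon$ for which some $k$-round rule has $\eta(W)\to1$ in probability and, with high probability, at most $\varepsilon nm$ nonpositive stabilities.

The length of a rule is unrestricted in both definitions.

### 1.2 Statements

Let $z,z_1,z_2$ be standard normal variables, with $z_1,z_2$ independent, and let $\phi,\Phi$ be their density and distribution function. Gardner's capacity is $\alpha_G(\kappa)=1/\mathbb E(\kappa-z)_+^2$. Let $\Pi$ be the orthogonal projection of $L^2(z_1,z_2)$ onto the span of $1$ and $z_1$.

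**Theorem 1.1.** *Let $\kappa\ge0$ and $0<\alpha<\alpha_G(\kappa)$. Then $\eta_0(\alpha,\kappa)$ is the largest $\eta\in[0,1]$ for which some $\delta\in L^2(z_1,z_2)$ satisfies*

$$\sqrt\eta\,z_1+\sqrt{1-\eta}\,z_2+\delta\ge\kappa,\qquad \alpha\|\Pi\delta\|^2\le\eta,\qquad \alpha\|\delta-\Pi\delta\|^2\le1-\eta. \tag{1}$$

*In particular, $\eta_0(\alpha,\kappa)=1$ if and only if $\alpha\le1/(1+\kappa^2)$. For $\kappa=0$ and $1<\alpha<2$,*

$$\sqrt{\frac{\eta_0}{1-\eta_0}}=\max_{a,\theta}\ \frac{\sqrt\alpha\cos\theta+\sqrt{\cos^2\theta-(\alpha-1)M_a^2}}{\sqrt\alpha\sin\theta-\sqrt{\sin^2\theta-(\alpha-1)N_a^2}}, \tag{2}$$

*where*

$$M_a=a+\frac{\phi(a)}{\Phi(a)},\qquad N_a^2=\frac{1+aM_a}{\Phi(a)}-M_a^2-1.$$

*The maximum is over $a\in\mathbb R$ and $0<\theta<\pi/2$ with both roots real. Moreover $\eta_0(\alpha,0)\to2/\pi$ as $\alpha\uparrow2$.*

Gardner's condition is the single budget $\alpha\|\delta\|^2\le1$. Learning without communication splits it in two, and the reciprocal part of the weights can pay only for an affine correction. The restriction can be mild. At $\alpha=1.5$, the choice $a=1$, $\sin^2\theta=.08$ shows $\eta_0>.99$. The next theorem gives the cost of removing what remains.

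Let $a_*$ be the positive solution of $a\Phi(a)=\phi(a)$, and set

$$\alpha_*=\frac1{2\Phi(-a_*)}=1.6318\ldots$$

Let $\log^*x$ be the number of logarithms needed to bring $x$ down to at most one.

**Theorem 1.2.** *For the rules of Section 1.1, the following hold.*

*(a) If $0<\alpha\le1$, then $e_0(\alpha)=0$.*

*(b) If $1<\alpha<\alpha_*$, then $e_k(\alpha)>0$ and $\eta_k(\alpha,0)<1$ for every $k$, and*

$$\log^*\frac1{e_k(\alpha)}=k+O_\alpha(1),\qquad \log^*\frac1{1-\eta_k(\alpha,0)}=k+O_\alpha(1).$$

*Transport rules attain both rates, the first with exactly symmetric output.*

*(c) If $\alpha>\alpha_*$, then $\inf_ke_k(\alpha)>0$. If also $\alpha<2$, then $\sup_k\eta_k(\alpha,0)<1$.*

Thus, above load one, no amount of separate first-order training followed by symmetrization has vanishing error. Nor does any bounded number of repetitions of that procedure.

The following consequence does not refer to a class of rules.

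**Corollary 1.3.** *Let $0<\alpha<2$ and define $\kappa$ by $\alpha=\alpha_G(\kappa)$. Let each row of $W^{\max}$ maximize its least stability among rows of root mean square one with zero diagonal entry. Then, in probability,*

$$\eta(W^{\max})\longrightarrow\eta_G(\kappa):=\frac{(\kappa\Phi(\kappa)+\phi(\kappa))^2}{\alpha_G(\kappa)^{-1}-\Phi(\kappa)^2}.$$

Theorem 1.1 is proved in Section 4, Theorem 1.2 in Sections 4–6, and the corollary in Section 7.

## 2 Assessment of earlier work

### 2.1 What was known

| Work | Contribution | What it leaves aside |
|---|---|---|
| [Ga], [ST] | Capacity and margin of a single row. | The relation between different rows. |
| [KS], [DO] | The pseudo-inverse network below load one, and its learning by separate neurons. | Whether another rule does better. |
| [KNM], [GGY], [A] | Reciprocity as an order parameter, and replica theory for strongly diluted networks. | A fully connected theory, where loops contribute. |
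| [Br] | A cavity calculation of reciprocal connections with sign-constrained weights. | Rigorous bounds over a class of learning rules. |
| [S] | A reciprocity gap of $.0373$ for regularized maximum-margin rows at load $1.999999$. | The exact gap, other rules, and communication. |

The note [S] is our starting point. It derives its gap from a positive-map inequality and a transfer theorem, both inherited from an unpublished manuscript. The idea that separately chosen rows cannot be reciprocal comes from there, but we use none of its results. Its gap allows biases and arbitrary row scales. For equal scales the quantity it bounds is $1-\eta$. Without biases, Corollary 1.3 gives the value $1-2/\pi=.363\ldots$ as the load approaches two.

The paper [H] records the bounds one and two for symmetric storage. The finite certificates in [S] show storage near load $1.60$ and nonstorage near $1.70$, and $\alpha_*$ lies between these values. We know of no earlier exact reciprocity bound over a class of learning rules, or lower bound on rounds, for this problem.

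### 2.2 Borrowed ideas

The weight-transport problem goes back to Grossberg [Gr]. Our rules adapt the general first-order methods of [CMW] to many learners who share their data. Worst-case round complexity in distributed convex optimization is studied in [AS], and an iterated-logarithm law for parallel load balancing appears in [LW].

Section 3 is a two-root version of the Fourier diagram calculus of Jones and Pesenti [JP], which rests on graph matrices [AMP]. It reflects the principle that the nonlinear part of an entrywise function acts as fresh noise [PW]. The iteration in Lemma 4.1 is modeled on Bolthausen's [Bo]. The staged repair in Section 6.3 follows an idea of Kim and Roche [KR], and Lemma 7.1 is a Kashin-type argument [LV].

## 3 Probability inputs and the limit model

We use three standard facts. Constants may depend on $\alpha$.

1. A polynomial $X$ of degree $d$ in independent uniform signs satisfies $\|X\|_q\le(q-1)^{d/2}\|X\|_2$ for $q\ge2$ [O, Theorem 9.21].
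2. $\|S\|_{\rm op}\le K\sqrt n$, except with probability $e^{-cn}$.
3. For some $\theta>0$, except with probability $e^{-cn}$, every $v\in\mathbb R^m$ with at most $\lceil\theta n\rceil$ nonzero entries satisfies $\|Sv\|_2\ge\frac12\sqrt n\|v\|_2$ [BDDW].

### 3.1 Words

Consider simple bipartite graphs whose vertices are *neurons* or *patterns*, with two distinct ordered roots and no isolated non-root vertex. Isomorphisms must preserve types and roots. Exchanging the roots of $\Gamma$ gives $\Gamma^\top$. If $\Gamma$ has $v$ non-root neurons and $v'$ non-root patterns, define

$$Z_\Gamma(x,y)=\frac1{\sqrt{\#\mathrm{Aut}(\Gamma)\,n^vm^{v'}}}\sum_{\iota}\ \prod_{\{j,\mu\}\in E(\Gamma)}S_{\iota(j)\iota(\mu)} .$$

The sum is over injective labelings that respect types and give the roots the labels $x,y$. Each entry has bounded $L^2$ norm. Write $X\approx X'$ if $X-X'$ is a combination of a fixed finite set of the $Z_\Gamma$ with coefficients $O(n^{-1/2})$.

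The graphs that survive in the limit are defined recursively.

* A *block* is a single edge or a core.
* A *word* is a series composition $B_1\cdots B_p$ of $p\ge1$ blocks. A word other than a single core is a *strand*.
* A *core* is a parallel composition of an odd number, at least three, of strands. At most one of them is a single edge.

By induction, every vertex of a word lies on a simple path between the roots, and the cut vertices are exactly the junctions of the blocks. The strands of a core are recovered by deleting its roots. These decompositions are therefore unique. A word consisting only of edges is a *path*.

Fix the types of the two roots. Assign an independent standard Gaussian to each strand, except that the single edge receives an independent uniform sign $\sigma$. To a parallel composition of strands assign the corresponding normalized product of Hermite polynomials, times $\sigma$ if the edge is present. These products form an orthonormal basis of $L^2$. By linearity, every polynomial $x$ in these variables has an array $Z[x]$.

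The words form an orthonormal basis of the functions that are odd under reversal of all the variables. Call this space $\mathcal H_{\rm syn}$ for neuron–neuron roots and $\mathcal H_{\rm pat}$ for neuron–pattern roots. We have

$$\mathcal H_{\rm pat}=\mathbb R\sigma\oplus\mathcal G\oplus\mathcal R,$$

where $\mathcal G$ is spanned by the Gaussian strands and $\mathcal R$ by the cores. We call these the *pattern cores*.

### 3.2 Products

Call a graph *odd* if its roots have odd degree and all its other vertices have even degree. Words are odd. The two roots of an odd graph lie in the same component.

**Lemma 3.1.** *(i) Entrywise products respect $\approx$, and $Z[x]\odot Z[x']\approx Z[xx']$.*

*(ii) If $\Gamma,\Lambda$ are odd, then $Z_\Gamma Z_\Lambda/\sqrt n$, with its diagonal erased when the outer types agree, is a combination of odd graphs with bounded coefficients. If $\Gamma=B_1\cdots B_p$ and $\Lambda=B_1'\cdots B_q'$ are words, it is $\approx$ a combination, with constant coefficients, of the nonempty words*

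$$B_1\cdots B_{p-j}\,B'_{j+1}\cdots B'_q,\qquad j\ge0 .$$

*Proof.* Split a product according to the coincidences between the two labelings. Doubled edges cancel. Suppose that $r$ pairs of vertices are identified and that $\ell$ summed vertices become isolated. Each identification removes one summation, and each isolated vertex contributes a factor of order $n$. The term is therefore $(c+O(1/n))\,n^{(\ell-r)/2}$ times the array of the remaining graph.

(i) Only identified vertices can become isolated, so $\ell\le r$. Equality requires every identified vertex to have the same neighbors in both factors. Whole strands are then matched by isomorphisms. Before division by the automorphism factors, a matched pair of copies of $\Gamma$ contributes $\#\mathrm{Aut}(\Gamma)$. This is the product formula for Wick monomials in independent Gaussians with those variances. Two root edges cancel, in agreement with $\sigma^2=1$.

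(ii) Parities of degrees add, so the resulting graphs are odd. The two factors share $r+1$ vertices, including the middle root $o$ over which we sum. Let $I$ be the set of isolated summed vertices. Every vertex of $I$ is shared, and so are all its neighbors in either factor.

If all shared vertices were in $I$, then $I$ would contain the component of $o$ in $\Gamma$. That component contains the outer root, which is not summed. Hence $\ell\le r$.

In the case of equality, exactly one shared vertex $y$ lies outside $I$. Then $I$ is a union of components of $\Gamma-y$ that avoids the outer root, and likewise for $\Lambda$. For words, either $y=o$ and $I$ is empty, or $I\cup\{y\}$ spans a final run of blocks of $\Gamma$ and an initial run of blocks of $\Lambda$. These two runs coincide and cancel. □

Put $s=\alpha^{-1/2}$. Let $\mathsf V$ be the isometry of $\mathcal H_{\rm syn}\oplus\mathcal H_{\rm pat}$ that appends an edge to a word. Its range consists of Gaussian variables, and $\mathsf V^*$ annihilates $\sigma$ and every word that ends in a core. Let $\mathsf T$ exchange the roots in $\mathcal H_{\rm syn}$. Call $w$ *symmetric* if $\mathsf Tw=w$.

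Take $\Lambda$ to be an edge in Lemma 3.1(ii). The local field and the Hebbian sum then become

$$\mathsf F=\mathsf V+s\mathsf V^*\ \text{ on }\mathcal H_{\rm syn},\qquad \mathsf H=\mathsf V+s^{-1}\mathsf V^*\ \text{ on }\mathcal H_{\rm pat}. \tag{3}$$

Indeed, canceling a final edge gives the factor $n/\sqrt{nm}$ in the first case and $m/\sqrt{nm}$ in the second.

### 3.3 Depth counts rounds

Define the *depth* $d$ of a word recursively. It is infinite if the first root is a pattern. Otherwise an edge has depth zero, a core has the largest depth of its strands, and

$$d(B_1\cdots B_p)=\max\{d(B_1),\,1+\bar d(B_2),\dots,1+\bar d(B_p)\}.$$

Here $\bar d=-1$ for an edge and $\bar d(C)=\min\{d(C),d(C^\top)\}$ for a core. In particular, every block $B$ of $\Gamma$ has $\bar d(B)\le d(\Gamma)$.

**Lemma 3.2.** *A neuron–neuron word satisfies $d(\Gamma^\top)\le d(\Gamma)+1$. A block whose first root is a neuron satisfies $d(B)\le1+\bar d(B)$.*

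*Proof.* Use induction on the number of edges. The second statement is immediate for edges and pattern cores. For neuron–neuron cores it follows from the first.

The first statement for a core follows from that for its strands. For a word with $p\ge2$ blocks, apply the second statement to $B_p^\top$. This gives $d(\Gamma^\top)\le1+\max_j\bar d(B_j)\le1+d(\Gamma)$. □

In either probability space, let $\mathcal F_k$ be generated by the strands of depth at most $k$. The odd $\mathcal F_k$-measurable functions are spanned by the words of depth at most $k$.

Say that an array $X$ *has limit* $x$ if, for every $\varepsilon>0$, some polynomial $x'$ satisfies $\|x-x'\|\le\varepsilon$ and, with high probability, $|X-Z[x']|\le\varepsilon$.

**Proposition 3.3.** *Every array of a $k$-round rule has an odd $\mathcal F_k$-measurable limit. The limit of $S$ is $\sigma$. Local fields, Hebbian sums and transposition act on limits as $\mathsf F,\mathsf H,\mathsf T$, and entrywise steps act pointwise.*

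*The joint empirical law of the entries of finitely many arrays of one type converges in probability, with second moments, to the law of their limits. For arrays $\approx Z[x]$ this holds uniformly over the rows.*

*Proof.* Let $\Gamma$ be a nonempty parallel composition of strands. The average of $Z_\Gamma$ along a row has $L^2$ norm $O(n^{-1/2})$, because each monomial in it occurs boundedly often. Fact 1 and a union bound show that all these averages tend to zero together. The same holds for the entries of any array $\approx0$.

By Lemma 3.1(i), the joint empirical moments of the strand arrays therefore converge, uniformly over the rows, to those of independent Gaussians and a sign. That law is determined by its moments. Since $Z[x]$ is $\approx$ the polynomial $x$ evaluated at the strand arrays, the convergence claims follow for polynomials. They extend to arrays with limits by approximation.

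For a polynomial rule, every graph that occurs is odd, and Lemma 3.1 shows inductively that each array is $\approx Z[x]$ for an odd polynomial $x$.

For a transport rule, Fact 2 carries approximations through the linear steps. At a Lipschitz step $\psi$, first replace the inputs by arrays $Z[x']$. Then choose a polynomial $x''$ close to $\psi(x')$. The convergence just proved gives $|\psi(Z[x'])-Z[x'']|\to\|\psi(x')-x''\|$.

It remains to bound the depth after $k$ rounds. Entrywise steps preserve $\mathcal F_k$-measurability. Published arrays have depth at most $k-1$, so their transposes have depth at most $k$ by Lemma 3.2. In a matrix product, all blocks of the right factor have $\bar d\le k-1$. Each word in Lemma 3.1(ii) then has depth at most $k$. If its first block comes from the right factor, this uses the second part of Lemma 3.2. □

A rule whose output has limit $w$ thus has limiting reciprocity $\langle w,\mathsf Tw\rangle$, and its stabilities have the limiting law of $\sigma\mathsf Fw$.

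### 3.4 Learnable elements

Let $\mathcal L_k$ be the closure of the set of limits of arrays in $k$-round transport rules. It has three properties.

* **(L1)** In each of the two spaces, $\mathcal L_k$ is a closed subspace, because rules can run side by side. It is preserved by $\mathsf F$ and $\mathsf H$, and $\mathsf T\mathcal L_k\subset\mathcal L_{k+1}$.
* **(L2)** If $x\in\mathcal L_k$ and $\mathsf V^*x=0$, then $\mathsf V^jx\in\mathcal L_k$ for all $j$. This follows from (3) by induction. In particular, all paths lie in $\mathcal L_0$.
* **(L3)** If $g_1,\dots,g_p\in\mathcal G\cap\mathcal L_k$, then every odd $L^2$ function of $(\sigma,g_1,\dots,g_p)$ lies in $\mathcal L_k$, since Lipschitz functions are dense. Its component in $\mathcal G$ is a combination of the $g_j$. Hence its component in $\mathcal R$ also lies in $\mathcal L_k$.

We pass between rules and limits as follows. If, with high probability, a rule has at most $\varepsilon nm$ stabilities at or below $t$, then $\mathbb P\{\sigma\mathsf Fw<t\}\le\varepsilon$. Conversely, if a unit $w\in\mathcal L_k$ has $\mathbb P\{\sigma\mathsf Fw\le t\}<\varepsilon$, then every rule with a sufficiently close limit has that property. If $w$ is symmetric, one more round makes the output exactly symmetric.

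## 4 New estimate I: the exact reciprocity without communication

### 4.1 Two separate budgets

Let $\mathcal N$ be the closed span of the words $\mathsf V^jC$, where $j\ge0$ and $C$ is a pattern core. Both $\mathsf V$ and $\mathsf V^*$ preserve $\mathcal N$ and $\mathcal N^\perp$. Also $\mathcal R\subset\mathcal N$.

Let $w\in\mathcal H_{\rm syn}$ be a unit vector of depth zero. Write $w=w_1+w_2$ with $w_1\perp\mathcal N$ and $w_2\in\mathcal N$, and put $\tau=\|w_1\|^2$. Every word in $\mathsf Tw_2$ begins with an edge and contains a core, so it has positive depth. Hence

$$\langle w,\mathsf Tw\rangle=\langle w_1,\mathsf Tw_1\rangle\le\tau. \tag{4}$$

Write $\mathsf Vw_1=\sqrt\tau\,g_1$ and $\mathsf Vw_2=\sqrt{1-\tau}\,g_2$, with unit Gaussians $g_1\perp\mathcal N$ and $g_2\in\mathcal N$. The variables $z_a=\sigma g_a$ are independent standard normals. By (3),

$$\sigma\mathsf Fw=\sqrt\tau\,z_1+\sqrt{1-\tau}\,z_2+\delta_1+\delta_2,\qquad \delta_a=s\,\sigma\mathsf V^*w_a,\qquad \alpha\|\delta_a\|^2\le\|w_a\|^2 .$$

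The vector $\mathsf V^*w_1$ is a multiple of $\sigma$ plus a Gaussian orthogonal to $g_2$. So $\mathbb E[\delta_1\mid z_1,z_2]$ lies in the span of $1$ and $z_1$. The vector $\mathsf V^*w_2$ lies in $\mathcal N$, so $\delta_2$ is orthogonal to $1$ and $z_1$. Therefore $\delta=\mathbb E[\delta_1+\delta_2\mid z_1,z_2]$ obeys both budgets in (1), with $\tau$ in place of $\eta$.

Suppose that $\mathbb P\{\sigma\mathsf Fw<(1-\varepsilon)\kappa\}\le\varepsilon$. The Jensen and Cauchy–Schwarz inequalities give

$$\mathbb E\big((1-\varepsilon)\kappa-\sqrt\tau z_1-\sqrt{1-\tau}z_2-\delta\big)_+\le(\kappa+1+s)\sqrt\varepsilon .$$

Let $\varepsilon\to0$ along a sequence on which $\tau$ converges and $\delta$ converges weakly. The limit satisfies (1). Together with (4), this bounds $\eta_0$ by the largest feasible $\eta$. The same compactness argument shows that the feasible set is closed.

The feasible set is also nonempty. Put $z=\sqrt\eta z_1+\sqrt{1-\eta}z_2$ and $\delta=(\kappa-z)_+$. Then

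$$\|\delta\|^2=1/\alpha_G(\kappa),\qquad \|\Pi\delta\|^2=(\kappa\Phi(\kappa)+\phi(\kappa))^2+\eta\,\Phi(\kappa)^2 .$$

Thus $\eta=\eta_G(\kappa)$ is feasible for all $\alpha\le\alpha_G(\kappa)$. At $\alpha=\alpha_G(\kappa)$, this $\delta$ is the only choice and both budgets must be tight, so $\eta_G(\kappa)$ is the only feasible value.

### 4.2 Construction by averaging

For $|p|<1$ and $x\in\mathbb R\sigma\oplus\mathcal R$, put $\mathsf L_px=s^{-1}\sum_{j\ge0}p^j\mathsf V^{2j+1}x$. By (3),

$$\|\mathsf L_px\|=\frac{\|x\|}{s\sqrt{1-p^2}},\qquad \mathsf F\mathsf L_px=x+(1+sp)\mathsf V\mathsf L_px. \tag{5}$$

By (L2), $\mathsf L_p$ and $\mathsf V\mathsf L_p$ use no rounds. The element $\mathsf L_p\sigma$ is a combination of paths, so it is symmetric.

If $\alpha<1$, then $w=\mathsf L_{-1/s}\sigma$ has $\mathsf Fw=\sigma$ and normalized margin $\sqrt{\alpha^{-1}-1}$. These are the values for the pseudo-inverse rule. If $\alpha=1$, then $\mathsf F\mathsf L_p\sigma\to\sigma$ as $p\downarrow-1$. This proves Theorem 1.2(a). It also shows that $\eta_0=1$ when $\alpha\le1/(1+\kappa^2)$, where $\eta=1$ satisfies (1) with $\delta=\kappa-z_1$.

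For the other loads, decompose a function $f\in L^2(z_1,z_2)$ as

$$f=u+c_1z_1+c_2z_2+\rho(z_1,z_2),\qquad \rho\perp1,z_1,z_2,\qquad r=\|\rho\|. \tag{6}$$

**Lemma 4.1.** *Let $f\ge\kappa$ and $r>0$. Suppose that $\mathsf Fw_1=u\sigma+c_1g$, where $g$ is a unit Gaussian in the closed span of the paths. Suppose that a linear map $\mathsf L:\mathcal R\to\mathcal H_{\rm syn}$ satisfies*

$$\mathsf F\mathsf LR=R+(c_2/r)\,\mathsf UR,$$

*where $\mathsf U$ is an isometry into $\mathcal G$ with range orthogonal to the paths. Choose a unit Gaussian $g_0\perp g$ in the span of the paths, and define*

$$R_t=\sigma\rho(\sigma g,\sigma g_t),\qquad g_{t+1}=\mathsf UR_t/r,\qquad w^{(N)}=w_1+\frac1N\sum_{t=0}^{N-1}\mathsf LR_t .$$

*Then $\|(\kappa-\sigma\mathsf Fw^{(N)})_+\|\le2|c_2|/N$.*

*Proof.* By induction, $g_t$ is a unit Gaussian orthogonal to $g$, and $R_t$ is an element of $\mathcal R$ of norm $r$. Moreover

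$$\sigma\mathsf F(w_1+\mathsf LR_t)=f(\sigma g,\sigma g_t)+c_2\sigma(g_{t+1}-g_t).$$

Average over $t$. The last term telescopes. □

Convergence of the $g_t$ is not needed, so there is no stability condition to check.

### 4.3 Attaining the bound

Let $1/(1+\kappa^2)<\alpha\le\alpha_G(\kappa)$, and let $(\eta,\delta)$ satisfy (1). Put $A=\sqrt\eta$, $B=\sqrt{1-\eta}$ and $f=Az_1+Bz_2+\delta$. In the notation (6), the budgets read

$$u^2+(c_1-A)^2\le s^2A^2,\qquad r^2+(c_2-B)^2\le s^2B^2. \tag{7}$$

If $r=0$, then $f$ is affine and bounded below, hence constant. Adding the budgets would give $\kappa^2+1\le s^2$, which is excluded. So $r>0$, and consequently $u>0$ and $0<\eta<1$.

Increase $u$ until the first budget is tight. This preserves $f\ge\kappa$. By continuity there is $B'\in(0,B]$ with $r^2+(c_2-B')^2=s^2B'^2$. Put

$$p_1=\frac{c_1-A}{sA},\qquad p_2=\frac{c_2-B'}{sB'} .$$

Both lie in $(-1,1)$. By (5), the choices $w_1=u\mathsf L_{p_1}\sigma$ and $\mathsf L=\mathsf L_{p_2}$ satisfy Lemma 4.1, with $\mathsf U$ a multiple of $\mathsf V\mathsf L_{p_2}$. They give $\|w_1\|=A$ and $\|\mathsf LR_t\|=B'$. By (L2) and (L3), all the elements constructed lie in $\mathcal L_0$.

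A weak limit point of the $w^{(N)}$ is an element

$$w=w_1+w_2\in\mathcal L_0,\qquad w_2\in\mathcal N,\qquad \|w_2\|\le B,\qquad \sigma\mathsf Fw\ge\kappa. \tag{8}$$

Its norm is at most one, so normalization does not decrease the margin. Since $w_1$ is symmetric, the identity in (4) shows that the reciprocity is $A^2/\|w\|^2\ge\eta$. If $\kappa=0$ and $\alpha<2$, add an arbitrarily small multiple of an element (8) built for a small positive margin. This makes the stabilities strictly positive. The variational formula in Theorem 1.1 follows.

### 4.4 The explicit formula

Let $\kappa=0$ and $1<\alpha<2$. Then (7) forces $c_1,c_2>0$. The constraints are homogeneous in $(f,A,B)$, and we must maximize $A/B$. So we may take $(c_1,c_2)=(\cos\theta,\sin\theta)$. Put $z=c_1z_1+c_2z_2$.

The function $a\mapsto M_a$ takes every positive value. Choose $a$ with $M_a=u$. Then $f^*=(z+a)_+/\Phi(a)$ has the same affine part as $f$, and its remainder has norm $N_a$. Since $f\ge0$,

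$$\Phi(a)\langle f-f^*,f^*\rangle=\langle f-f^*,z+a\rangle+\langle f,(-z-a)_+\rangle\ge0 .$$

Thus $r\ge N_a$, and we may replace $f$ by $f^*$. Take for $A$ the larger root of the first quadratic in (7), and for $B$ the smaller root of the second. Their ratio is the expression in (2).

Finally, by weak compactness, every limit point of $\eta_0(\alpha,0)$ as $\alpha\uparrow2$ is feasible at $\alpha=2$. By Section 4.1 it equals $\eta_G(0)=2/\pi$. This completes the proof of Theorem 1.1.

## 5 New estimate II: each round gains at most one exponential

In a symmetric network, a nonlinear correction made by one neuron reaches the other neurons as Gaussian noise. They cannot see this noise until the next round. The following estimate makes that precise.

**Theorem 5.1.** *Let $1<\alpha\le2$, and define*

$$b_{-1}=\tfrac14\Phi\Big(-\frac5{1-s}\Big),\qquad b_t=\tfrac14\Phi\Big(-\frac5{\sqrt{(\alpha-1)b_{t-1}}}\Big).$$

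*Every symmetric $\mathcal F_k$-measurable unit vector $w\in\mathcal H_{\rm syn}$ satisfies $\mathbb P\{\sigma\mathsf Fw<-1\}\ge b_k$.*

*Proof.* Write $h=\mathsf Fw=u\sigma+G+R$ with $G\in\mathcal G$ and $R\in\mathcal R$. Then $\|h\|\le2$. Since $\mathsf Vw$ is a unit Gaussian,

$$\|G\|\ge\langle h,\mathsf Vw\rangle\ge1-s. \tag{9}$$

Let $\mathcal F_{-1}$ be generated by $\sigma$, and put

$$r_t=\|R-\mathbb E[R\mid\mathcal F_t]\|,\qquad \gamma_t=\|G-\mathbb E[G\mid\mathcal F_t]\|.$$

Thus $\gamma_{-1}\ge1-s$ and $r_k=0$.

*Corrections create deeper noise.* We claim that

$$\gamma_t\ge\sqrt{\alpha-1}\;r_{t-1}\qquad(t\ge0). \tag{10}$$

The vector $R'=R-\mathbb E[R\mid\mathcal F_{t-1}]$ is the component of $h$ on pattern cores of depth at least $t$. Put $y=\mathsf T\mathsf VR'$. Each word of $y$ is an edge followed by such a core reversed, and so has depth at least $t+1$. Also $\mathsf V^*y=0$. By symmetry of $w$,

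$$r_{t-1}^2=\langle h,R'\rangle=s\langle w,\mathsf VR'\rangle=s\langle w,y\rangle .$$

Now let $x=\sum_{j\ge0}(-s)^j\mathsf V^{2j+1}y$. This is a Gaussian made of strands of depth at least $t+1$. It satisfies

$$\mathsf F^*x=(\mathsf V^*+s\mathsf V)x=y,\qquad \|x\|=r_{t-1}/\sqrt{1-s^2}.$$

Therefore $r_{t-1}^2/s=\langle h,x\rangle\le\gamma_t\|x\|$, which is (10).

*Noise requires deeper corrections.* We can write

$$\sigma h=X+\gamma_tz+\sigma\big(R-\mathbb E[R\mid\mathcal F_t]\big),$$

where $X=\sigma\mathbb E[h\mid\mathcal F_t]$ and $z$ is a standard normal independent of $\mathcal F_t$. Chebyshev's inequality gives $\mathbb P\{X\le3\}\ge1/2$. It also shows that the last term exceeds one with probability at most $r_t^2$. Hence $q=\mathbb P\{\sigma h<-1\}$ satisfies

$$q+r_t^2\ge\tfrac12\Phi(-5/\gamma_t)\qquad(t\ge-1). \tag{11}$$

The sequence $b_t$ is decreasing. If $q<b_k$, then (9)–(11) give $r_t^2>b_t$ successively for $t=-1,0,\dots,k$. This contradicts $r_k=0$. □

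Now let $w$ be the output limit of any $k$-round rule, with reciprocity $\eta\ge0$. The vector $w'=(w+\mathsf Tw)/\|w+\mathsf Tw\|$ is symmetric and $\mathcal F_{k+1}$-measurable, and

$$\|w-w'\|^2=2-2\sqrt{(1+\eta)/2}\le1-\eta. \tag{12}$$

Apply Theorem 5.1 to $w'$, and use $\|\mathsf F\|\le2$ and Chebyshev's inequality. This gives

$$\mathbb P\{\sigma\mathsf Fw<0\}+4(1-\eta)\ge b_{k+1}.$$

Thus $e_k\ge b_{k+1}$ and $1-\eta_k(\alpha,0)\ge b_{k+1}/4$.

There is $K\ge1$ such that $1/b_t\le\exp(K/b_{t-1})$ for all $t\ge0$. The numbers $y_t=2K/b_t$ then satisfy $y_t\le\exp(y_{t-1})$. Both iterated logarithms in Theorem 1.2(b) are therefore at most $k+O_\alpha(1)$.

## 6 Closing the count of rounds

### 6.1 The least noise compatible with symmetry

**Lemma 6.1.** *Let $\alpha>1$.*

*(i) If $w$ is symmetric and $\mathsf Fw=u\sigma+G+R$, then*

$$\|G\|^2\ge(\alpha-1)u^2+(2\alpha-1)\|R\|^2 .$$

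*(ii) There is a bounded linear map $\mathsf L$ from $\mathcal R$ to the symmetric elements with $\mathsf F\mathsf LR=R+\sqrt{2\alpha-1}\,\mathsf UR$. Here $\mathsf U$ is an isometry into $\mathcal G$ with range orthogonal to the paths. The map $\mathsf L$ sends $\mathcal R\cap\mathcal L_k$ into $\mathcal L_{k+2}$.*

*Proof.* Let $[a,C,b]$ denote the word made of $a$ edges, then $C$, then $b$ edges. For each pattern core $C$, consider the family of words $[a,C,b]$ with $a$ even and $[a,C^\top,b]$ with $a$ odd. The paths form one more family. The spans of these families are mutually orthogonal, and each is preserved by $\mathsf V$, $\mathsf V^*$ and $\mathsf T$. We may treat them separately.

Let $\mathsf N$ be the forward shift on $\ell^2(\{0,1,\dots\})$, let $e_0$ be the first basis vector, and put $D=I+s\mathsf N^*$. Then

$$De_0=e_0,\qquad (s+\mathsf N)^*(s+\mathsf N)=DD^* .$$

For $w=\sum_bx_b\mathsf V^{2b+1}\sigma$ we have $u=sx_0$ and $\|\mathsf Fw\|^2=\|D^*x\|^2\ge x_0^2=\alpha u^2$.

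A symmetric element in the family of $C$ has the form

$$w=\sum_{a,b\ge0}x_{ab}\big([2a,C,2b+1]+[2b+1,C^\top,2a]\big). \tag{13}$$

On the first kind of word, $\mathsf F$ acts as $s+\mathsf N$ in the index $b$. On the second it acts as $D$ in the index $a$. Hence

$$\|\mathsf Fw\|^2=\langle x,Ex\rangle,\qquad E=D^*D\otimes I+I\otimes DD^* .$$

The coefficient of $C$ in $\mathsf Fw$ is $sx_{00}$, and all the other words in $\mathsf Fw$ are Gaussian strands.

Let $\nu$ be the spectral measure of $D^*D$ at $e_0$. It is a probability measure on $[(1-s)^2,(1+s)^2]$. Because $De_0=e_0$, the spectral measure of $DD^*$ at $e_0$ is $t\,\nu(dt)$. With $e=e_0\otimes e_0$, it follows that

$$\langle e,E^{-1}e\rangle=\iint\frac{t}{t'+t}\,\nu(dt')\,\nu(dt)=\frac12 .$$

So $\|\mathsf Fw\|^2\ge2x_{00}^2=2\alpha(sx_{00})^2$. Summing over the families gives $\|\mathsf Fw\|^2\ge\alpha u^2+2\alpha\|R\|^2$, which is (i).

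Equality holds, with $sx_{00}=1$, for $x=2s^{-1}E^{-1}e$. Define $\mathsf LC$ by (13) with these coefficients, and extend linearly. Let $R\in\mathcal R\cap\mathcal L_k$. Then $[0,R,2b+1]\in\mathcal L_k$ by (L2). One transposition followed by (L2) gives $[2b+1,R^\top,2a]\in\mathcal L_{k+1}$. A second transposition gives the remaining terms. □

We also need two scalar identities. Write $a=a_*$, $P=\Phi(a)$ and $Q=1-P$, so that $\phi(a)=aP$. Gaussian integration gives

$$(z+a)_+=u_*+Pz+\rho_*(z),\qquad (-z-a)_+=v_*-Qz+\rho_*(z),$$

where $\rho_*\perp1,z$ and

$$u_*=2aP,\qquad v_*=a(P-Q),\qquad r_*^2:=\|\rho_*\|^2=PQ-2a^2P(P-Q).$$

Since $\alpha_*-1=(P-Q)/(2Q)$ and $2\alpha_*-1=P/Q$, substitution gives

$$(\alpha_*-1)u_*^2+(2\alpha_*-1)r_*^2=P^2,\qquad \frac{v_*^2}{\alpha_*-1}+\frac{r_*^2}{2\alpha_*-1}=Q^2. \tag{14}$$

### 6.2 A bounded number of rounds gives a small error

Let $1<\alpha<\alpha_*$. By (14), there is $\kappa>0$ such that

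$$c_1=\sqrt{\alpha-1}\,(u_*+\kappa),\qquad c_2=\sqrt{2\alpha-1}\,r_*$$

satisfy $c_1^2+c_2^2=P^2$. Apply Lemma 4.1 with the map of Lemma 6.1(ii) and with

$$f=\kappa+\Big(\frac{c_1z_1+c_2z_2}P+a_*\Big)_+,\qquad w_1=(u_*+\kappa)\mathsf L_{-s}\sigma .$$

By (5), the Gaussian part of $\mathsf Fw_1$ has norm $c_1$, as required.

For any $\varepsilon_0>0$ we obtain an integer $k_0$ and a symmetric $x_0\in\mathcal L_{k_0}$ with $\|(\kappa-\sigma\mathsf Fx_0)_+\|\le\varepsilon_0$. Its field $\mathsf Fx_0$ is a function of $\sigma$ and finitely many Gaussians in $\mathcal L_{k_0}$.

### 6.3 Each further round gains one exponential

Define

$$\varepsilon_{t+1}=\exp\Big(-\frac1{36\varepsilon_t}\Big),\qquad \kappa_0=\kappa,\qquad \kappa_{t+1}=\kappa_t-\varepsilon_t-\sqrt{\varepsilon_t}.$$

Fix $\varepsilon_0\le1/3$, depending only on $\alpha$, so small that $\varepsilon_{t+1}\le\varepsilon_t/4$ and $\kappa_t\ge\kappa/2$ for all $t$.

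Suppose that $x_t\in\mathcal L_{k_0+t}$ is symmetric and satisfies $\|(\kappa_t-\sigma\mathsf Fx_t)_+\|\le\varepsilon_t$. Suppose also that its field is a function of $\sigma$ and finitely many Gaussians in $\mathcal L_{k_0+t}$. Decompose

$$\sigma(\kappa_t-\sigma\mathsf Fx_t)_+=c\sigma+G+R .$$

Each of the three terms has norm at most $\varepsilon_t$, and $R\in\mathcal L_{k_0+t}$ by (L3). Put

$$x_{t+1}=x_t+y,\qquad y=s^{-1}(\mathsf VR+\mathsf T\mathsf VR). \tag{15}$$

This uses one round and preserves symmetry. We have $\|y\|=\sqrt{2\alpha}\|R\|\le2\varepsilon_t$. Since $\mathsf V^*\mathsf T\mathsf VR=0$, we also have $\mathsf Fy=R+\mathsf Vy$. The new field thus involves one more learnable Gaussian, $\mathsf Vy$, and

$$\sigma\mathsf Fx_{t+1}\ge\kappa_t-\varepsilon_t+\sigma(\mathsf Vy-G).$$

The last term is a centered Gaussian with standard deviation at most $3\varepsilon_t$. The bound $\mathbb E(\tau z-b)_+^2\le\tau^2e^{-b^2/(2\tau^2)}$, valid for $b\ge0$, now gives

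$$\|(\kappa_{t+1}-\sigma\mathsf Fx_{t+1})_+\|\le\varepsilon_{t+1}.$$

This completes the induction. Markov's inequality and Section 3.4 yield

$$e_{k_0+t+1}(\alpha)\le4\varepsilon_t^2/\kappa^2,$$

with exactly symmetric outputs.

For the reciprocity, continue from step $t$ with the transposed term omitted from (15). The same estimates hold, and no more rounds are used. The iterates converge to some $x\in\mathcal L_{k_0+t}$ with $\sigma\mathsf Fx\ge\kappa/2$ and $\|x-x_t\|\le3\varepsilon_t$. In particular $\|x\|\ge\kappa/4$. Therefore

$$1-\eta_{k_0+t}(\alpha,0)\le\frac{\|x-\mathsf Tx\|^2}{2\|x\|^2}\le\frac{288\,\varepsilon_t^2}{\kappa^2}.$$

The numbers $y_t=1/(72\varepsilon_t)$ satisfy $y_{t+1}=e^{2y_t}/72$, which is at least $e^{y_t}$ for large $t$. Hence $\log^*(1/\varepsilon_t)\ge t-O_\alpha(1)$. Together with Section 5, this proves Theorem 1.2(b).

### 6.4 Above the threshold

Let $\alpha>\alpha_*$, and let $w'$ be a symmetric unit vector with $\mathsf Fw'=u\sigma+G+R$. Put $z=\sigma G/\|G\|$ and $\lambda=(-z-a_*)_+$. Cauchy–Schwarz and Lemma 6.1(i) give

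$$\mathbb E[\lambda\,\sigma\mathsf Fw']\le v_*u+r_*\|R\|-Q\|G\|\le\|G\|\left(\sqrt{\frac{v_*^2}{\alpha-1}+\frac{r_*^2}{2\alpha-1}}-Q\right).$$

By (9) and (14), the right side is at most $-c$ for some $c=c(\alpha)>0$.

Let $w$ be the output limit of any rule, with reciprocity $\eta\ge0$, and take $w'$ as in (12). Since $\lambda\ge0$, Hölder's inequality gives

$$c\le2\|\lambda\|_2\sqrt{1-\eta}+2\|\lambda\|_4\,\mathbb P\{\sigma\mathsf Fw<0\}^{1/4}.$$

This bound does not involve the number of rounds. It proves Theorem 1.2(c).

## 7 Strict storage and the maximum-margin network

**Lemma 7.1.** *With high probability, the following holds for every neuron $i$ and every $d\in\mathbb R^m$. There is a row $y$ with $y_i=0$ such that $|y|\le K|d|$ and $\|yS/\sqrt n-d\|_\infty\le K|d|$.*

*Proof.* Let $X$ be $S$ without row $i$. Facts 2 and 3 hold for all $n$ choices of $X$ simultaneously. Split $v\in\mathbb R^m$ as $v'+v''$, where $v'$ contains the $\lceil\theta n\rceil$ entries of largest modulus. Then $\|v''\|_2\le\|v\|_1/\sqrt{\theta n}$, so

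$$\sqrt n\|v\|_2\le3\|Xv'\|_2+\sqrt n\|v''\|_2\le K'\big(\|Xv\|_2+\|v\|_1\big).$$

The expression in parentheses is the support function of the convex set

$$\{yX/\sqrt n+e:\ \|y\|_2\le\sqrt n,\ \|e\|_\infty\le1\}.$$

That set therefore contains the Euclidean ball of radius $\sqrt n/K'$. Rescale. □

**Proposition 7.2.** *Let $w\in\mathcal H_{\rm syn}$ be a unit vector with $\sigma\mathsf Fw\ge\kappa>0$. Let $x$ be an odd polynomial with $\|x-w\|\le\varepsilon$, where $\varepsilon$ is small. With high probability, every row of $Z[x]$ can be changed by $O(\varepsilon)$ in root mean square so that all its stabilities are at least $\kappa$. The resulting rows have root mean square $1+O(\varepsilon)$. The constants depend on $\alpha$ and $\kappa$.*

*Proof.* By the uniform statement in Proposition 3.3, every row of $Z[x]$ has root mean square $1+O(\varepsilon)$ and satisfies $|(\kappa-\Delta_i)_+|=O(\varepsilon)$. Apply Lemma 7.1 to $d=S_i\odot(\kappa-\Delta_i)_+$. All stabilities become at least $\kappa-O(\varepsilon)$. Multiply the row by $1+O(\varepsilon)$. □

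For $1<\alpha<2$, the elements that attain our reciprocity bounds in Sections 4.3 and 6.3 have positive margin. The outputs of the approximating rules are therefore arbitrarily close to matrices that store every bit. Each neuron can finish alone, by projecting its row onto its own constraints. Such a projection is not one of the steps of Section 1.1, but it needs no communication.

*Proof of Corollary 1.3.* Here $\kappa>0$ and $\alpha=\alpha_G(\kappa)$. By Section 4.1, any $x\in\mathcal L_0$ with $\sigma\mathsf Fx\ge\kappa$ satisfies $\alpha\le\alpha_G(\kappa/\|x\|)$. Hence $\|x\|\ge1$. The element $w$ in (8), built with $\eta=\eta_G(\kappa)$, therefore has norm one and reciprocity $\eta_G(\kappa)$.

Next we transfer the norm bound to all finite matrices. For $\lambda>0$ put

$$\mathcal E_\lambda(W)=|W|^2+\lambda\,|(\kappa-\Delta(W))_+|^2 .$$

On the event in Fact 2, this function is strongly convex and has a Lipschitz gradient, with a condition number bounded in $n$. A fixed number of gradient steps from zero therefore comes within any given tolerance of its minimum. Up to an $O(1/n)$ change in the coefficients, these steps form a transport rule with no rounds. So, with high probability, $\min\mathcal E_\lambda$ is at least

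$$\inf_{x\in\mathcal L_0}\big\{\|x\|^2+\lambda\|(\kappa-\sigma\mathsf Fx)_+\|^2\big\}$$

minus any fixed tolerance. By weak compactness and the first paragraph, this infimum tends to one as $\lambda\to\infty$. Thus, for each $\varepsilon>0$, with high probability every zero-diagonal matrix with all stabilities at least $\kappa$ has $|W|^2\ge1-\varepsilon$.

Let $W'$ be the matrix that Proposition 7.2 produces from $w$. Let $\widetilde W$ be the zero-diagonal matrix of least norm with all stabilities at least $\kappa$. Their midpoint also has that margin, so

$$|\widetilde W-W'|^2=2|\widetilde W|^2+2|W'|^2-|\widetilde W+W'|^2=O(\varepsilon).$$

The matrix $W^{\max}$ is obtained by normalizing the rows of $\widetilde W$. The rows of $W'$ have root mean square $1+O(\varepsilon)$, so $|W^{\max}-W'|=O(\sqrt\varepsilon)$. Hence $\eta(W^{\max})=\eta_G(\kappa)+O(\sqrt\varepsilon)$ with high probability. Let $\varepsilon\to0$. □

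## 8 Limits and next steps

The order of limits is part of the results. A rule is fixed first, and then $n$ tends to infinity. The lower bounds are uniform in its length and its nonlinearities, but no rate in $n$ is proved. Some restriction on the learners is unavoidable: each neuron sees all of $S$, so with unlimited computation it could solve the global problem alone.

Biases, random initial weights, mini-batches and rules that prefer one sign are not covered. Broadcast is covered only for polynomial nonlinearities. Theorem 1.2(c) concerns the outputs of rules and makes no assertion about other symmetric matrices. The decimal values are illustrative, and no proof depends on them.

Two questions follow directly. The first is to compute $\eta_k$ exactly for $k\ge1$. The second comes from setting $\varepsilon=1/(nm)$ in the round count, which suggests that exact symmetric storage takes $\log^*n+O(1)$ rounds. Proving this would require a version of Section 3 for rules whose length grows with $n$.

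## References

[S] *A stronger explicit upper bound for symmetric Hopfield storage*, research continuation for Milton Lin, November 9, 2026. Unpublished.

[A] F. Aguirre-López, M. Pastore, S. Franz, *Satisfiability transition in asymmetric neural networks*, J. Phys. A 55 (2022), 305001.

[AMP] K. Ahn, D. Medarametla, A. Potechin, *Graph matrices: norm bounds and applications*, arXiv:1604.03423.

[AS] Y. Arjevani, O. Shamir, *Communication complexity of distributed convex learning and optimization*, NeurIPS 2015.

[BDDW] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin, *A simple proof of the restricted isometry property for random matrices*, Constr. Approx. 28 (2008), 253–263.

[Bo] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Comm. Math. Phys. 325 (2014), 333–366.

[Br] N. Brunel, *Is cortical connectivity optimized for storing information?*, Nature Neurosci. 19 (2016), 749–755.

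[CMW] M. Celentano, A. Montanari, Y. Wu, *The estimation error of general first order methods*, COLT 2020.

[DO] S. Diederich, M. Opper, *Learning of correlated patterns in spin-glass networks by local learning rules*, Phys. Rev. Lett. 58 (1987), 949–952.

[Ga] E. Gardner, *The space of interactions in neural network models*, J. Phys. A 21 (1988), 257–270.

[GGY] E. Gardner, H. Gutfreund, I. Yekutieli, *The phase space of interactions in neural networks with definite symmetry*, J. Phys. A 22 (1989), 1995–2008.

[Gr] S. Grossberg, *Competitive learning: from interactive activation to adaptive resonance*, Cognitive Science 11 (1987), 23–63.

[H] C. Hillar, J. Sohl-Dickstein, K. Koepsell, *Efficient and optimal binary Hopfield associative memory storage using minimum probability flow*, arXiv:1204.2916.

[JP] C. Jones, L. Pesenti, *Fourier analysis of iterative algorithms*, arXiv:2404.07881.

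[KNM] W. Krauth, J.-P. Nadal, M. Mézard, *The roles of stability and symmetry in the dynamics of neural networks*, J. Phys. A 21 (1988), 2995–3011.

[KR] J. H. Kim, J. R. Roche, *Covering cubes by random half cubes, with applications to binary neural networks*, J. Comput. System Sci. 56 (1998), 223–252.

[KS] I. Kanter, H. Sompolinsky, *Associative recall of memory without errors*, Phys. Rev. A 35 (1987), 380–392.

[LV] Yu. Lyubarskii, R. Vershynin, *Uncertainty principles and vector quantization*, IEEE Trans. Inform. Theory 56 (2010), 3491–3501.

[LW] C. Lenzen, R. Wattenhofer, *Tight bounds for parallel randomized load balancing*, STOC 2011.

[O] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[PW] J. Pennington, P. Worah, *Nonlinear random matrix theory for deep learning*, NeurIPS 2017.

[ST] M. Shcherbina, B. Tirozzi, *Rigorous solution of the Gardner problem*, Comm. Math. Phys. 234 (2003), 383–422.
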